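# A Direct Route to Distributionally Robust Covariance Shrinkage: Trapping the Ambiguity Set in a Half-Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yue, Rychener, Kuhn and Nguyen proved that minimizing a worst-case Frobenius loss over a divergence ball of covariance matrices produces a nonlinear shrinkage estimator. Their proof passes through two auxiliary optimization problems and Lagrangian duality. Its application to concrete divergences also requires a matrix rearrangement inequality and a minimax theorem on Hadamard manifolds. We give a short elementary proof, in which the estimator is written down first and then certified by a sum of tangent-line inequalities. Evaluated at the eigenvalues of a competing matrix, this certificate yields the general theorem. Evaluated at its diagonal entries, it yields the theorem for all seven divergences of the original paper, including the two with non-convex balls. The only matrix inequality needed for the latter step is Jensen's inequality for the diagonal of a symmetric matrix.

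## 1. Introduction

The covariance matrix of a random vector $\xi\in\mathbb R^p$ must usually be estimated from data, and its sample version tends to be badly conditioned unless observations are plentiful. A common remedy is to keep the sample eigenvectors and to transform the sample eigenvalues, either linearly [4] or nonlinearly [5]. Nguyen, Kuhn and Mohajerin Esfahani [7] found that, for the inverse covariance matrix, such a transformation arises from hedging against all Gaussian distributions in a Wasserstein ball.

Yue, Rychener, Kuhn and Nguyen [10] turned this phenomenon into a general theorem. They minimize the worst-case value of $\operatorname{Tr}[X^2]-2\,\mathbb E[\xi^\top X\xi]$ over all zero-mean distributions whose covariance matrix lies within divergence $\varepsilon$ of a nominal matrix $\widehat\Sigma$. They show that the minimizer is unique, that it retains the eigenvectors of $\widehat\Sigma$, and that its eigenvalues solve explicit scalar equations. This result [10, Theorem 1] is stated twice. The formal version covers every divergence that obeys certain axioms, one of which is a minimax equality. The informal version covers seven concrete divergences, for which nothing of the kind may be assumed.

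This paper reproves both versions. Its contributions are the following.

- We derive the formal version from one linear inequality. The proof in [10] establishes existence by compactness, obtains a multiplier from convex duality, rules out a zero multiplier and boundary minimizers, and analyzes the solution with the implicit function theorem. None of these steps is needed here.
- We derive the version for the seven divergences from the same inequality. In [10] this requires the compactness and the Euclidean or geodesic convexity of each ball, a Riemannian form of Sion's minimax theorem (see also [11]), and the rearrangement inequality of [9]. We replace all of this with Jensen's inequality.

The closest earlier work is [10] itself. We take from it the formula for the estimator, the reading of the dual problem as a minimum-norm problem, and the use of the rearrangement axiom to pass to eigenvalues. Among later papers, Chen, Nguyen and Xu [3] treat a joint covariance-precision model, for convex divergences only, and Wang [8] reduces orthogonally invariant nearness problems to problems about eigenvalues. We are not aware of another proof of the theorem.

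Our tools are classical. Summing tangent lines is the usual proof that the Karush-Kuhn-Tucker conditions are sufficient, and the diagonal form of Jensen's inequality goes back to Schur and Peierls [1, 2]. They apply to non-convex divergences because we first *clip* the divergence, so that exceeding the nominal value costs nothing. Clipping has a precursor in the argument of [10] that optimal eigenvalues never exceed the nominal ones. The clipped Fisher-Rao divergence also appears, for a different purpose, in the work of Lim, Sepulchre and Ye [6].

**Notation.** We write $\mathbb S^p_+$ and $\mathbb S^p_{++}$ for the positive semidefinite and positive definite $p\times p$ matrices, $\langle X,Y\rangle=\operatorname{Tr}[XY]$ for the trace inner product, and $\|\cdot\|_{\rm F}$ for its norm. The vector $\lambda(X)$ lists the eigenvalues of $X$ in non-decreasing order, and $\kappa(X)=\lambda_p(X)/\lambda_1(X)$. The domain of a function is the set where it is finite. We fix a decomposition $\widehat\Sigma=\widehat V\operatorname{Diag}(\hat x)\widehat V^\top$ with $\widehat V$ orthogonal and $\hat x=\lambda(\widehat\Sigma)$.

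## 2. Overview of Main Results

Given $D:\mathbb S^p_+\times\mathbb S^p_+\to[0,\infty]$, $\widehat\Sigma\in\mathbb S^p_+$ and $\varepsilon>0$, let $\mathcal B=\{\Sigma\in\mathbb S^p_+:D(\Sigma,\widehat\Sigma)\le\varepsilon\}$. The expected loss of an estimator $X$ under a covariance matrix $\Sigma$ is
$$
\ell(X,\Sigma)=\|X\|_{\rm F}^2-2\langle X,\Sigma\rangle=\|X-\Sigma\|_{\rm F}^2-\|\Sigma\|_{\rm F}^2 .
$$
A *distributionally robust estimator* $X^\star$ is a solution of
$$
\inf_{X\in\mathbb S^p_+}\phi(X),\qquad\text{where}\quad \phi(X)=\sup_{\Sigma\in\mathcal B}\ell(X,\Sigma).\tag{1}
$$
The dual problem is
$$
\sup_{\Sigma\in\mathcal B}\ \inf_{X\in\mathbb S^p_+}\ell(X,\Sigma)=\sup_{\Sigma\in\mathcal B}\ -\|\Sigma\|_{\rm F}^2.\tag{2}
$$

| Divergence | $D(\Sigma,Y)$ | Domain |
|---|---|---|
| Kullback-Leibler | $\frac12\big(\operatorname{Tr}[Y^{-1}\Sigma]-p+\log\det(Y\Sigma^{-1})\big)$ | $\mathbb S^p_{++}\times\mathbb S^p_{++}$ |
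| Fisher-Rao | $\lVert\log(Y^{-1/2}\Sigma Y^{-1/2})\rVert_{\rm F}^2$ | $\mathbb S^p_{++}\times\mathbb S^p_{++}$ |
| Inverse Stein | $\frac12\big(\operatorname{Tr}[\Sigma^{-1}Y]-p+\log\det(\Sigma Y^{-1})\big)$ | $\mathbb S^p_{++}\times\mathbb S^p_{++}$ |
| Symmetrized Stein | $\frac12\big(\operatorname{Tr}[\Sigma Y^{-1}+Y\Sigma^{-1}]-2p\big)$ | $\mathbb S^p_{++}\times\mathbb S^p_{++}$ |
| Wasserstein | $\operatorname{Tr}[\Sigma+Y-2(Y^{1/2}\Sigma Y^{1/2})^{1/2}]$ | $\mathbb S^p_{+}\times\mathbb S^p_{+}$ |
| Quadratic | $\operatorname{Tr}[(\Sigma-Y)^2]$ | $\mathbb S^p_{+}\times\mathbb S^p_{+}$ |
| Weighted quadratic | $\operatorname{Tr}[(\Sigma-Y)^2Y^{-1}]$ | $\mathbb S^p_{+}\times\mathbb S^p_{++}$ |

*Table 1. The seven divergences of [10]. Each equals $+\infty$ off its domain.*

**Theorem (Robust shrinkage [10], informal).** *For each divergence in Table 1 and all non-degenerate inputs $\widehat\Sigma$ and $\varepsilon$, problem (1) has exactly one solution. It is obtained by shrinking the eigenvalues of $\widehat\Sigma$, with an intensity determined by one monotone scalar equation, and it is no worse conditioned than $\widehat\Sigma$.*

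The idea of our proof is to construct a matrix $S\in\mathcal B$ such that $\mathcal B$ lies in the half-space $\{\Sigma:\langle S,\Sigma\rangle\ge\|S\|_{\rm F}^2\}$. Then $(S,S)$ is a saddle point of $\ell$, whether or not $\mathcal B$ is convex or compact. Section 3 constructs $S$ and proves the axiomatic theorem, where the assumed minimax equality allows us to compare norms only. Section 4 proves the half-space inclusion outright for Table 1.

## 3. Distributionally Robust Shrinkage via Tangent Lines

### 3.1. Assumptions

We number the hypotheses as in [10].

**Assumption 1 (Minimax property).** Problems (1) and (2) have the same optimal value.

**Assumption 2 (Spectral divergence).** On its domain, $D(X,Y)$ vanishes exactly when $X=Y$. Moreover:

- (a) $D(VXV^\top,VYV^\top)=D(X,Y)$ for all $X,Y\in\mathbb S^p_+$ and all orthogonal $V$.
- (b) There is a *generator* $d:\mathbb R_+^2\to[0,\infty]$ with $D(\operatorname{Diag}(x),\operatorname{Diag}(y))=\sum_i d(x_i,y_i)$ for all $x,y\in\mathbb R^p_+$. For each $b>0$, the function $d_b=d(\cdot,b)$ is continuous from $\mathbb R_+$ to $[0,\infty]$.
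- (c) $D(V\operatorname{Diag}(x)V^\top,\operatorname{Diag}(y))\ge D(\operatorname{Diag}(x),\operatorname{Diag}(y))$ for all orthogonal $V$ and all $x,y\in\mathbb R^p_+$ with non-decreasing entries.

**Assumption 3 (Input parameters).** We have $d(\hat x_i,\hat x_i)<\infty$ for all $i$, and $0<\varepsilon<\bar\varepsilon=\sum_i d(0,\hat x_i)$.

**Assumption 4 (Smoothness and convexity).** For each $b>0$, the function $d_b$ is finite and continuously differentiable on $\mathbb R_{++}$, and it is convex on $[0,b]$.

These conditions are slightly weaker than those of [10]. We do not presuppose that either optimal value is attained, we ask for one derivative instead of two, and we omit a clause that describes the cases of equality in Assumption 2(c).

We call a generator *regular* if it has the continuity property of Assumption 2(b), satisfies Assumption 4, and vanishes at a point $(a,b)$ of its domain exactly when $a=b$. Since $D(aI_p,bI_p)=p\,d(a,b)$, Assumptions 2 and 4 make $d$ regular.

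### 3.2. Construction of the Estimator

For $\gamma>0$, define the *eigenvalue map* $s$ by $s(\gamma,0)=0$ and, if $b>0$, by letting $s(\gamma,b)$ be the solution $a\in(0,b)$ of
$$
2a+\gamma\,d_b'(a)=0.\tag{3}
$$

**Theorem 1 (Robust shrinkage [10], formal).** *Under Assumptions 1–4, the map $s$ is well defined, and the equation*
$$
\sum_{i=1}^p d\big(s(\gamma,\hat x_i),\hat x_i\big)=\varepsilon\tag{4}
$$
*has exactly one root $\gamma^\star>0$. Set $x_i^\star=s(\gamma^\star,\hat x_i)$, so that $0<x_i^\star<\hat x_i$ if $\hat x_i>0$ and $x_i^\star=0$ otherwise. Then $X^\star=\widehat V\operatorname{Diag}(x^\star)\widehat V^\top$ is the unique solution of (1) and also the unique solution of (2).*

The proof uses two propositions, which are established in Appendix A. The first involves no matrices. It is phrased in terms of the *clipped generator*
$$
\underline d(a,b)=d(\min\{a,b\},b),
$$
which satisfies $\underline d(a,b)\le d(a,b)$ whenever $d(b,b)=0$.

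**Proposition 1 (Half-space certificate).** *Let $d$ be regular and let Assumption 3 hold.*

*(i) The map $s$ is well defined. The left side of (4) is continuous and strictly decreasing in $\gamma>0$, and (4) has exactly one root $\gamma^\star>0$.*

*(ii) If $z\in\mathbb R^p_+$ and $\sum_i\underline d(z_i,\hat x_i)\le\varepsilon$, then $z^\top x^\star\ge\|x^\star\|_2^2$.*

The second involves no divergences and is valid for an arbitrary set $\mathcal B\subseteq\mathbb S^p_+$.

**Proposition 2 (Optimality test).** *If $S\in\mathcal B$ and the optimal value of (1) is at most $-\|S\|_{\rm F}^2$, then both (1) and (2) have optimal value $-\|S\|_{\rm F}^2$ and unique solution $S$.*

*Proof of Theorem 1.* Proposition 1(i) provides $s$, $\gamma^\star$ and $x^\star$. Let $S=\widehat V\operatorname{Diag}(x^\star)\widehat V^\top$. Assumptions 2(a,b) and equation (4) give $D(S,\widehat\Sigma)=\varepsilon$, so $S\in\mathcal B$. For any $\Sigma\in\mathcal B$, Assumption 2 gives
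$$
\varepsilon\ge D\big(\widehat V^\top\Sigma\widehat V,\operatorname{Diag}(\hat x)\big)\ge\sum_i d(\lambda_i(\Sigma),\hat x_i)\ge\sum_i\underline d(\lambda_i(\Sigma),\hat x_i).
$$
Proposition 1(ii) and the Cauchy-Schwarz inequality then yield
$$
\|S\|_{\rm F}^2\le\lambda(\Sigma)^\top x^\star\le\|\Sigma\|_{\rm F}\|S\|_{\rm F}.
$$
Thus $S$ has minimum norm in $\mathcal B$, and (2) has value $-\|S\|_{\rm F}^2$. By Assumption 1, so does (1), and Proposition 2 applies. $\square$

**Remark 1 (Other roots).** The definition of $s$ in [10] does not mention the interval $(0,b)$, although the analysis there selects the root in that interval. For $p\ge2$ the restriction is immaterial. Given $0<b\le a\le a'$, apply Assumption 2(c) to $x=(b,\dots,b,a,a')$ and $y=(b,\dots,b,b,a)$, with $V$ exchanging the last two coordinates. This gives $d(a',b)\ge d(a,b)+d(a',a)\ge d(a,b)$. Hence $d_b'\ge0$ on $[b,\infty)$, and (3) has no root there. For $p=1$ the assumptions do not control the sign of $d_b'$ beyond $b$, and the restriction is needed for $s$ to be defined.

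## 4. The Seven Shrinkage Estimators Revisited

We now turn to Table 1. Instead of verifying Assumptions 1 and 2(c) in order to invoke Theorem 1, we apply the certificate to a different vector $z$.

**Theorem 2 (Concrete divergences).** *Let $D$ be a divergence from Table 1 and let Assumption 3 hold. Then all conclusions of Theorem 1 hold, and so does Assumption 1. In addition, $x_1^\star\le\dots\le x_p^\star$, and $\kappa(X^\star)\le\kappa(\widehat\Sigma)$ if $\widehat\Sigma\in\mathbb S^p_{++}$.*

Each formula in Table 1 is invariant under a joint orthogonal change of basis. On diagonal matrices it splits into a sum, with the generator shown in Table 2. Thus Assumptions 2(a,b) hold.

| Divergence | $d(a,b)$ | $-d_b'(a)$ | $k$ |
|---|---|---|---|
| Kullback-Leibler | $\frac12\big(\frac ab-1-\log\frac ab\big)$ | $\frac12\big(\frac1a-\frac1b\big)$ | 0 |
| Fisher-Rao | $\log^2\frac ab$ | $\frac2a\log\frac ba$ | 0 |
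| Inverse Stein | $\frac12\big(\frac ba-1-\log\frac ba\big)$ | $\frac{b-a}{2a^2}$ | 0 |
| Symmetrized Stein | $\frac12\big(\frac ab+\frac ba-2\big)$ | $\frac12\big(\frac b{a^2}-\frac1b\big)$ | 0 |
| Wasserstein | $a+b-2\sqrt{ab}$ | $\sqrt{b/a}-1$ | 1 |
| Quadratic | $(a-b)^2$ | $2(b-a)$ | 2 |
| Weighted quadratic | $(a-b)^2/b$ | $2\big(1-\frac ab\big)$ | 1 |

*Table 2. Generators, their slopes, and their degrees of homogeneity: $d(ta,tb)=t^kd(a,b)$ for $t>0$.*

On the region $0<a<b$, every entry in the third column is visibly positive, decreasing in $a$ and increasing in $b$. In particular, $d_b$ is convex on $[0,b]$, and all seven generators are regular. The only further ingredient is the following bound, which is proved in Appendix B.

**Proposition 3 (Diagonal bound).** *Let $D$ be a divergence from Table 1, and let $y\in\mathbb R^p_+$ satisfy $d(y_i,y_i)<\infty$ for all $i$. Then*
$$
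D(\Sigma,\operatorname{Diag}(y))\ge\sum_{i=1}^p\underline d(\Sigma_{ii},y_i)\qquad\forall\,\Sigma\in\mathbb S^p_+ .
$$

Clipping is essential here. As $\log^2$ is strictly concave on $(e,\infty)$, the unclipped bound fails for the Fisher-Rao divergence when $y=(1,1)$ and $\Sigma$ has equal diagonal entries and two distinct eigenvalues above $e$.

*Proof of Theorem 2.* As before, Proposition 1(i) provides $x^\star$, and $S=\widehat V\operatorname{Diag}(x^\star)\widehat V^\top$ lies in $\mathcal B$. Given $\Sigma\in\mathcal B$, let $z$ be the diagonal of $\widehat V^\top\Sigma\widehat V$. Orthogonal invariance and Proposition 3 give $\sum_i\underline d(z_i,\hat x_i)\le\varepsilon$. Hence, by Proposition 1(ii),
$$
\langle S,\Sigma\rangle=z^\top x^\star\ge\|S\|_{\rm F}^2 .
$$
It follows that $\phi(S)\le-\|S\|_{\rm F}^2$. Proposition 2 now yields Assumption 1 and the conclusions of Theorem 1.

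For the last two claims, write (3) as $g_b(a)=\gamma$, where $g_b(a)=2a/(-d_b'(a))$. By Table 2, $g_b(a)$ is strictly increasing in $a$, decreasing in $b$, and homogeneous of degree $2-k\ge0$ in $(a,b)$. If $b>0$, $a=s(\gamma^\star,b)$ and $t\ge1$, then
$$
g_{tb}(a)\le g_b(a)=\gamma^\star\le g_{tb}(ta),
\qquad\text{and so}\qquad
s(\gamma^\star,b)\le s(\gamma^\star,tb)\le t\,s(\gamma^\star,b).
$$
The lower bound shows that $x^\star$ is ordered. The upper bound with $b=\hat x_1$ and $t=\kappa(\widehat\Sigma)$ gives $\kappa(X^\star)=x_p^\star/x_1^\star\le\kappa(\widehat\Sigma)$. $\square$

## Appendix A. Proofs of Section 3

*Proof of Proposition 1.* (i) Fix $b>0$. As $d_b$ is minimized at $b$, we have $d_b'(b)=0$. For $a\in(0,b)$, convexity gives $d_b'(a)\le-d_b(a)/(b-a)<0$. Thus $-d_b'$ is positive, continuous and non-increasing on $(0,b)$, and it tends to $0$ at $b$. Consequently,
$$
g_b(a)=\frac{2a}{-d_b'(a)}
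$$
increases continuously and strictly from $0$ to $\infty$ on $(0,b)$. Equation (3) reads $g_b(a)=\gamma$. Hence $s(\cdot,b)=g_b^{-1}$ is well defined and increases continuously and strictly from $0$ to $b$. In turn, $d_b(s(\gamma,b))$ decreases continuously and strictly from $d(0,b)\in(0,\infty]$ to $0$.

Indices with $\hat x_i=0$ contribute $d(0,0)=0$ both to (4) and to $\bar\varepsilon$. As $\bar\varepsilon>0$, some $\hat x_i$ is positive. The left side of (4) therefore decreases continuously and strictly from $\bar\varepsilon$ to $0$, and it takes the value $\varepsilon$ exactly once.

(ii) Suppose that $\hat x_i>0$, and put $u_i=\min\{z_i,\hat x_i\}$. On $[0,\hat x_i]$, the function $d_{\hat x_i}$ lies above its tangent at $x_i^\star$, whose slope is $-2x_i^\star/\gamma^\star$ by (3). Evaluating at $u_i\le z_i$ gives
$$
\underline d(z_i,\hat x_i)-d(x_i^\star,\hat x_i)\ \ge\ \frac{2x_i^\star}{\gamma^\star}(x_i^\star-u_i)\ \ge\ \frac{2x_i^\star}{\gamma^\star}(x_i^\star-z_i).
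$$
If $\hat x_i=0$, then the two outer expressions both vanish. Now sum over $i$. By the hypothesis on $z$ and by (4), the sum on the left is at most $\varepsilon-\varepsilon=0$. Hence $\|x^\star\|_2^2-z^\top x^\star\le0$. $\square$

*Proof of Proposition 2.* As $S\in\mathcal B$, every $X\in\mathbb S^p_+$ satisfies
$$
\phi(X)\ge\ell(X,S)=\|X-S\|_{\rm F}^2-\|S\|_{\rm F}^2.
$$
Together with the hypothesis, this shows that (1) has value $-\|S\|_{\rm F}^2$ and that every minimizing sequence converges to $S$. The function $\phi$ is lower semicontinuous, being a supremum of continuous functions. Therefore $\phi(S)=-\|S\|_{\rm F}^2$, and $S$ is the only minimizer.

For $\Sigma\in\mathcal B$, the inequality $\ell(S,\Sigma)\le\phi(S)$ now reads $\|\Sigma\|_{\rm F}^2\ge\|S\|_{\rm F}^2+\|\Sigma-S\|_{\rm F}^2$. Hence $S$ is also the only solution of (2), with the same value. $\square$

## Appendix B. Proofs of Section 4

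*Proof of Proposition 3.* Let $M=U\operatorname{Diag}(\lambda(M))U^\top$ with $U$ orthogonal, and let $h$ be convex on an interval that contains the eigenvalues of $M$. We have $M_{ii}=\sum_jU_{ij}^2\lambda_j(M)$, and all rows and columns of $(U_{ij}^2)$ sum to one. Jensen's inequality thus gives
$$
\sum_j h(\lambda_j(M))\ge\sum_i h(M_{ii}).\tag{5}
$$
Put $Y=\operatorname{Diag}(y)$. We may assume that $D(\Sigma,Y)$ is finite.

**Kullback-Leibler, Fisher-Rao, Inverse Stein and Symmetrized Stein Divergences:** Here $D(\Sigma,Y)=\sum_jd(\lambda_j(M),1)$ with $M=Y^{-1/2}\Sigma Y^{-1/2}\in\mathbb S^p_{++}$. The function $h=\underline d(\cdot,1)$ is convex on $\mathbb R_{++}$, because its derivative is non-decreasing on $(0,1]$ and zero on $[1,\infty)$. Using in turn $d(\cdot,1)\ge h$, inequality (5) and homogeneity of degree zero, we obtain
$$
D(\Sigma,Y)\ge\sum_jh(\lambda_j(M))\ge\sum_ih(\Sigma_{ii}/y_i)=\sum_i\underline d(\Sigma_{ii},y_i).
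$$

**Wasserstein Divergence:** Inequality (5) with $M=Y^{1/2}\Sigma Y^{1/2}$ and $h(t)=-2\sqrt t$ gives
$$
D(\Sigma,Y)\ge\sum_i\big(\Sigma_{ii}+y_i-2\sqrt{y_i\Sigma_{ii}}\big)=\sum_id(\Sigma_{ii},y_i)\ge\sum_i\underline d(\Sigma_{ii},y_i).
$$

**Quadratic and Weighted Quadratic Divergences:** Here $D(\Sigma,Y)=\sum_{i,j}w_i(\Sigma_{ij}-Y_{ij})^2$, with $w_i=1$ and $w_i=1/y_i$, respectively. Discarding the terms with $i\ne j$ leaves $\sum_id(\Sigma_{ii},y_i)$, which is at least $\sum_i\underline d(\Sigma_{ii},y_i)$. $\square$
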